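\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{problemdefinition}{Problem Definition}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\ds}{\mathrm{sc}}
\newcommand{\vc}{\mathrm{vc}}
\newcommand{\wall}{\ \langle\beta\rangle\ }
\newcommand{\toll}{\ \langle\alpha\rangle\ }

\title{One Missing Voter Makes Dodgson Winners Hard\\
for Single Crossing Profiles on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weakly single-crossing profiles on trees are the profiles that remain when some voters of a single-crossing profile on a tree abstain. Their majority relation has no cycles, so their Dodgson winner is easy to find when the number of voters is odd. We prove that for an even number of voters the winner problem is $\Theta_2^p$-complete, exactly as it is for unrestricted profiles. This holds even if the tree has three leaves and only one voter abstains. Both numbers are best possible, since the problem is solvable in polynomial time if the tree is a path or if nobody abstains. We also prove that, unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm for these profiles finds a candidate whose Dodgson score is within a factor $\varepsilon\log m$ of the minimum, where $m$ is the number of candidates and $\varepsilon>0$ is a constant. Up to the constant, this matches the known guarantee for unrestricted profiles.
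\end{abstract}

\section{Introduction}

A basic task in collective decision making is to choose one of $m$ candidates from the rankings submitted by $n$ voters. A candidate who beats every other candidate by a strict majority is called a \emph{Condorcet winner}. Such a candidate is a natural choice but need not exist. Dodgson's rule therefore elects the candidates who can be turned into a Condorcet winner by the fewest swaps of adjacent candidates in the rankings. Deciding whether a candidate wins under this rule is $\mathsf{NP}$-hard~\cite{BTT89}. More precisely, it is complete for $\Theta_2^p$, the class of problems solvable in polynomial time with parallel queries to an $\mathsf{NP}$ oracle~\cite{HHR97}.

The usual way around this difficulty is to restrict the preferences. Dodgson winners can be computed in polynomial time for single-peaked profiles~\cite{BBHH15} and for single-crossing profiles~\cite{FH19}, whatever the number of voters. In a single-crossing profile the voters lie on a path along which each pair of candidates changes order at most once. Replacing the path by a tree gives the \emph{single-crossing profiles on trees}~\cite{Dem12,Kun15,CPS15}, whose majority relation still has no cycles.

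\subsection{Motivation and Contribution}

A profile that is single-crossing on a tree can lose this property when a voter abstains. Dey~\cite{Dey16} therefore introduced the \emph{weakly single-crossing profiles on trees}, which are all the sub-profiles of single-crossing profiles on trees. This domain is downward closed, that is, closed under deleting voters. He showed that it can be recognized in polynomial time and elicited with few queries. He also observed that its majority relation is transitive, and inferred that the Kemeny and Dodgson rules are tractable on it. For an odd number of voters the inference is valid, because a Condorcet winner exists. The conclusion of~\cite{Dey16} states it without a condition on parity. The results for single-peaked and single-crossing profiles suggest that no such condition should be needed, and one would not want it in a model whose purpose is to allow abstention.

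We show that for Dodgson's rule the condition is needed, unless $\mathsf{P}=\mathsf{NP}$. Figure~\ref{fig:example} shows how an abstention can hand the election to a candidate who loses a pairwise contest.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[every node/.style={draw,rounded corners,font=\small}]
\node (w) at (0,0) {$w:\ b\,a\,c\,d_1d_2\,e_1e_2e_3$};
\node (v1) at (-5,-1.3) {$v_1:\ b\,c\,d_1d_2\,a\,e_1e_2e_3$};
\node (v2) at (0,-1.3) {$v_2:\ b\,e_1e_2e_3\,a\,c\,d_1d_2$};
\node (v3) at (5,-1.3) {$v_3:\ a\,c\,d_1d_2\,e_1e_2e_3\,b$};
\node (v4) at (5,-2.4) {$v_4:\ a\,c\,d_1d_2\,e_1e_2e_3\,b$};
\draw (w)--(v1) (w)--(v2) (w)--(v3) (v3)--(v4);
\end{tikzpicture}
\caption{A single-crossing profile on a tree, with the best candidates written first. Suppose $w$ abstains. Then $a$ beats $c$ by three votes to one, yet $c$ is the unique Dodgson winner. Indeed, $c$ needs one swap in each of $v_1,v_3,v_4$. Candidate $a$ needs four swaps to beat $b$, candidate $b$ has seven ties to break, and every $d_i$ and $e_i$ needs at least two more votes against each of $a$ and $c$.}
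\label{fig:example}
\end{figure}

We first check that, if no voter is missing from the tree, all Dodgson winners can be found in polynomial time for either parity [Theorem~\ref{thm:easy}]. Our main result is that the winner problem is $\Theta_2^p$-complete for weakly single-crossing profiles on trees with an even number of voters, even if the tree has three leaves and one voter is missing [Theorem~\ref{thm:exact}]. With two leaves, with no missing voter, or with an odd number of voters, the problem is in $\mathsf{P}$. It follows that a different definition of the domain would not help. Unless $\mathsf{P}=\mathsf{NP}$, Dodgson's rule is intractable on \emph{every} downward closed domain that contains the single-crossing profiles on trees [Corollary~\ref{cor:domain}].

We then ask whether the domain at least makes it easier to find a nearly optimal candidate. For unrestricted profiles, a candidate whose Dodgson score is within a factor $O(\log m)$ of the minimum can be found in polynomial time~\cite{CCF12}. We prove that, unless $\mathsf{NP}=\mathsf{RP}$, this is optimal up to a constant factor, again for trees with three leaves and one missing voter [Theorem~\ref{thm:approx}].

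\section{Related Work}

The work closest to ours, apart from~\cite{Dey16}, is that of Fitzsimmons and Hemaspaandra~\cite{FH19}. They show that every Dodgson winner of a single-crossing profile beats or ties every other candidate, and they derive a polynomial-time winner algorithm. Our Theorem~\ref{thm:easy} is a direct extension of this result to trees. Their algorithm never computes the scores of the remaining candidates, so hardness of individual scores in a domain would not by itself make its winner problem hard. They also prove that the winner problem for the strong Young rule is $\Theta_2^p$-complete for dichotomous preferences. That is an earlier example of hardness under a transitive majority relation, and it uses indifferences within the votes. All our votes are linear orders. Faliszewski et al.~\cite{FHH14} found control problems that become hard when one unrestricted voter joins a single-peaked electorate. The survey~\cite{ELP22} covers many further results on restricted domains.

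Several of our tools are borrowed. Encoding a covering problem in a Dodgson score, with dummy candidates setting the prices, goes back to Bartholdi et al.~\cite{BTT89}. It was developed for the winner problem in~\cite{HHR97} and for approximation in~\cite{CCF12}. The fact that sweeping a set of lines produces a single-crossing sequence of orders underlies the allowable sequences of Goodman and Pollack~\cite{GP80}. Representing the vertices and edges of a graph by points and lines is also standard; see, for example,~\cite{KPR16}. Our randomized reduction thins out a blown-up instance, in the spirit of Feder and Vardi~\cite{FV98}. The set systems it produces have pairwise intersections of size at most one. For general set systems of that kind, Kumar et al.~\cite{KAR00} proved logarithmic hardness under a quasi-polynomial-time assumption, but we need the additional geometric structure. The final self-reduction is Selman's argument for selective sets~\cite{Sel79}.

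\section{Preliminaries}

We write $[\ell]$ for $\{1,\ldots,\ell\}$ and take logarithms to base two. A \emph{preference} is a linear order on the candidates, written as a list with the best candidate first. A \emph{profile} assigns a preference to each voter, and a \emph{sub-profile} is obtained by deleting voters. We use $m$ and $n$ for the numbers of candidates and voters. A sequence of linear orders is \emph{single-crossing} if each pair of elements changes its relative order at most once along it. A profile is single-crossing if its preferences can be arranged in such a sequence.

\begin{definition}[Single Crossing Profile on a Tree]
Let $\TT$ be a tree whose nodes are the voters. The profile is single-crossing on $\TT$ if, for each pair of candidates, at most one edge of $\TT$ joins two voters who order that pair differently. A sub-profile of such a profile is called weakly single-crossing on trees.
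\end{definition}

This condition is equivalent to every path of $\TT$ being a single-crossing sequence, and a suitable tree can be found in polynomial time if there is one~\cite{CPS15}. Our lower bounds use only the following special case.

\begin{definition}[Centerless Tripod Profile]
A tripod is a tree with exactly three leaves. It consists of a center and three paths leaving the center, called legs. A centerless tripod profile is obtained from a profile that is single-crossing on a tripod by deleting the voter at the center.
\end{definition}

Candidate $x$ \emph{beats} $y$ if more than $n/2$ voters prefer $x$ to $y$, and \emph{ties} $y$ if exactly $n/2$ do. A \emph{swap} exchanges two adjacent candidates in one preference.

\begin{definition}[Dodgson Score]
The Dodgson score $\ds(x)$ is the least number of swaps after which $x$ beats every other candidate. The Dodgson winners are the candidates of minimum score.
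\end{definition}

This is the standard definition~\cite{BTT89,HHR97}. In particular, a tie is not enough, and the profile obtained after the swaps need not lie in any restricted domain.

\subsection{Problem Formulation}

We consider one exact and one approximate problem.

\begin{problemdefinition}[\textsc{Dodgson Winner}]
Given a profile and a candidate $x$, decide whether $x$ is a Dodgson winner.
\end{problemdefinition}

\begin{problemdefinition}[$\rho$-\textsc{Approximate Dodgson Winner}]
Given a profile, find a candidate $x$ with $\ds(x)\le\rho\cdot\min_y\ds(y)$.
\end{problemdefinition}

All our lower bounds on scores come from two simple facts.

\begin{observation}\label{obs:basic}
(a) The score of $x$ is at least the sum, over all $y\ne x$, of the number of additional votes that $x$ needs to beat $y$.

(b) If $p$ candidates lie between $x$ and $y$ in a preference, then reversing the order of $x$ and $y$ takes more than $p$ swaps in that preference.
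\end{observation}

Both hold because a swap reverses exactly one pair in one preference. For (b), note that each of the $p$ candidates must change its order relative to $x$ or to $y$.

\section{Algorithm When No Voter Is Missing}

In this section we show that the tree itself causes no difficulty. As on a path~\cite[Theorem~16]{FH19}, the winners are determined by one or two voters in the middle.

\begin{theorem}\label{thm:easy}
If a profile is single-crossing on a tree, then all its Dodgson winners can be computed in polynomial time.
\end{theorem}

\begin{proof}
Compute a tree $\TT$ on which the profile is single-crossing. Let $u$ be a centroid of $\TT$, so that every component of $\TT-u$ has at most $n/2$ nodes. For any pair of candidates, the voters who disagree with $u$ form a connected set, possibly empty, and so lie in one component of $\TT-u$. If every component has fewer than $n/2$ nodes, the top candidate of $u$ is therefore a Condorcet winner, and it is the only candidate of score zero.

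Otherwise an edge $uv$ divides $\TT$ into two halves of size $n/2$. A pair on which $u$ and $v$ disagree is tied. If they agree on a pair, then the voters who disagree with them form a connected set that avoids both $u$ and $v$, so there are at most $n/2-1$ such voters.

Let $r(x)$ be the number of candidates above $x$ for $u$ plus the number above $x$ for $v$. Candidate $x$ needs one more vote against $y$ if exactly one of $u,v$ prefers $y$. It needs at least two more if both do, and none if neither does. By Observation~\ref{obs:basic}(a), $\ds(x)\ge r(x)$ for every $x$.

Now let $x$ minimize $r$. No candidate $y$ is above $x$ for both $u$ and $v$, since then $r(y)<r(x)$. Hence moving $x$ to the top for $u$ and for $v$ makes it a Condorcet winner, and $\ds(x)=r(x)$. The Dodgson winners are thus exactly the minimizers of $r$.
\end{proof}

A sub-profile of a profile that is single-crossing on a path is again single-crossing on a path. So Theorem~\ref{thm:easy} also covers trees with two leaves and any number of missing voters.

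\section{Hardness of Winner Determination}

In this section we prove our main theorem. The algorithm above works because the two middle voters are available for breaking ties cheaply. Once one of them is missing, we can make ties very expensive to break. We introduce a candidate $b$ who ties everybody, and we arrange that only two candidates $c_1$ and $c_2$ can afford to beat $b$. Each of these two must in addition solve a covering problem to win its other contests, and the one with the cheaper cover wins the election.

We begin with the covering problems that our construction can accommodate.

\begin{definition}[Sweep System]
A sweep system $\Sw$ consists of a nonempty finite set $X$, a single-crossing sequence $\sigma_1,\ldots,\sigma_s$ of linear orders on $X$, and nonempty sets $S_1,\ldots,S_s$ with union $X$, such that the members of $S_t$ are consecutive in $\sigma_t$ for every $t$. We write $\tau(\Sw)$ for the least number of these sets that cover $X$.
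\end{definition}

Points and lines give sweep systems. It will be important later that a set need not contain all the lines through its point.

\begin{lemma}\label{lem:lines}
Let $X$ be a nonempty finite set of distinct nonvertical lines with integer slopes and intercepts, and let $Q$ be a finite set of integer points. For each $p\in Q$, let $S_p\subseteq X$ consist of some of the lines through $p$, and suppose that these sets cover $X$. Then we can compute in polynomial time a sweep system whose sets are the nonempty sets $S_p$.
\end{lemma}

\begin{proof}
For each first coordinate $z$ that occurs in $Q$, order the lines by their height at $z$. Among the lines of equal height $y$, put the members of $S_{(z,y)}$ first if $(z,y)\in Q$, and break the remaining ties arbitrarily. Use this one order for all points with first coordinate $z$, and list the points by increasing first coordinate. Each set is consecutive in its order. The difference of two distinct lines is a nonzero affine function, so it changes sign at most once and vanishes at most once. The two lines therefore change order at most once, however a tie is broken. Finally, discard the empty sets and their orders.
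\end{proof}

We now describe the construction. Its input is two sweep systems $\Sw_1,\Sw_2$ on disjoint ground sets $X_1,X_2$, and its output is a profile $\PP(\Sw_1,\Sw_2)$.

\paragraph{Merging the systems.}
Let $X=X_1\cup X_2$. We form orders on $X$ that all place $X_1$ above $X_2$. First run through the orders of $\Sw_1$ while $X_2$ stays in its first order. Then run through the orders of $\Sw_2$ while $X_1$ stays in its last order. With the original sets, this gives a sweep system $(\sigma_t,S_t)_{t\in[s]}$ on $X$. The least number of its sets that cover $X_i$ is $\tau(\Sw_i)$.

Name the elements so that $\sigma_1=x_1\cdots x_k$ and $X_1=\{x_1,\ldots,x_g\}$. Write $\sigma_t=U_t\,S_t\,F_t$, where $U_t$ and $F_t$ are the possibly empty parts above and below $S_t$. Put
\[
I=\{(t,j):x_j\in F_t\},\qquad f=|I|,\qquad q=2f+s+3,
\]
\[
\alpha=2q(k+2)+1,\qquad \beta=(s+1)\alpha .
\]
The profile will have $2q$ voters, so beating a candidate takes $q+1$ votes.

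\paragraph{The candidates.}
Let $b,c_1,c_2$ be new candidates. We define a sequence of $N=2f+s+2=q-1$ lists, called \emph{cores}, in the order shown below. Each occurrence of $\langle\alpha\rangle$ or $\langle\beta\rangle$ stands for a block of $\alpha$ or $\beta$ new candidates that appear in no other block.
\[
\begin{array}{cll}
\text{Type}&\text{Cores}&\text{List}\\[2pt]
1&\text{one}&\langle\beta\rangle\ x_1\cdots x_g\wall x_{g+1}\cdots x_k\ c_1\wall c_2\\
2&\text{one for each }(t,j)\in I&x_1\cdots x_j\wall x_{j+1}\cdots x_k\ c_1\ c_2\\
3&\text{one for each }t=1,\ldots,s&U_t\wall S_t\toll F_t\ c_1\ c_2\\
4&\text{one for each }(t,j)\in I&x_k\cdots x_j\wall x_{j-1}\cdots x_1\ c_1\ c_2\\
5&\text{one}&x_k\cdots x_{g+1}\wall x_g\cdots x_1\ c_2\wall c_1
\end{array}
\]
The cores of type 3 come in order of increasing $t$, and core $t$ of this type orders $X$ by $\sigma_t$. The order of the cores within type 2 and within type 4 is arbitrary.

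Let $\gamma_h$ be the $h$th core, and let $D_h$ be the list of the candidates in its blocks, in the order in which they occur in $\gamma_h$. Let $D=D_1\cdots D_N$. Let $K,Z,Z'$ be three further lists of $\beta$ new candidates each. The candidate set is
\[
\{b,c_1,c_2\}\cup X\cup K\cup D\cup Z\cup Z'.
\]
We call the members of $D\cup Z\cup Z'$ \emph{dummies}.

\paragraph{The voters.}
In the following preferences, $X$ stands for the list $x_1\cdots x_k$.
\[
\begin{array}{ll}
v_h\quad(1\le h\le N):& b\ D_1\cdots D_{h-1}\ \gamma_h\ K\ D_{h+1}\cdots D_N\ Z\ Z'\\
u:& b\ c_1\ c_2\ Z\ X\ K\ D\ Z'\\
r_h\quad(1\le h\le f+s+2):& X\ c_1\ c_2\ K\ D\ Z\ Z'\ b\\
r_h\quad(f+s+2<h\le q):& X\ Z'\ c_1\ c_2\ K\ D\ Z\ b
\end{array}
\]
These $2q$ voters form $\PP(\Sw_1,\Sw_2)$. Since $f\le sk$, the construction takes polynomial time. We first verify that the profile lies in our domain.

\begin{lemma}\label{lem:tripod}
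$\PP(\Sw_1,\Sw_2)$ is a centerless tripod profile. Moreover, deleting the voter $u$ from it leaves a single-crossing profile.
\end{lemma}

\begin{proof}
Add a center $w$ with preference
\[
b\ X\ c_1\ c_2\ K\ D\ Z\ Z',
\]
and attach the legs $(w,v_1,\ldots,v_N)$, $(w,u)$ and $(w,r_1,\ldots,r_q)$. We list the pairs that change order on each leg.

On the first leg, $b$ stays at the top and $Z\,Z'$ stays at the bottom. The internal orders of $D$ and $K$ are constant. Also, $X$ stays above $c_1$ and $c_2$, which stay above $K$. Three kinds of pairs remain.
\begin{itemize}
\item The orders on $X$ are, apart from consecutive repetitions, $\sigma_1,\ldots,\sigma_s$ followed by the reverse of $\sigma_1$. A pair that has changed within $\sigma_1,\ldots,\sigma_s$ already agrees with the reverse of $\sigma_1$. So each pair in $X$ changes exactly once.
\item The pair $\{c_1,c_2\}$ changes only on the last edge.
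\item Let $d\in D_h$ and $y\in X\cup\{c_1,c_2\}\cup K$. Then $d$ is below $y$ at every node before $v_h$ and above $y$ at every node after $v_h$. So this pair changes at most once.
\end{itemize}

The second leg is a single edge. It changes the pairs between $\{c_1,c_2\}$ and $X$, and the pairs between $Z$ and $X\cup K\cup D$.

On the third leg, the first edge changes the pairs that contain $b$. One later edge changes the pairs between $Z'$ and $\{c_1,c_2\}\cup K\cup D\cup Z$. No other pair changes.

No pair is listed for two legs, so the profile with $w$ is single-crossing on the tripod. The voters $v_N,\ldots,v_1,r_1,\ldots,r_q$ lie in this order on one of its paths, which proves the second claim.
\end{proof}

We will use the following property, which can be read off from the preferences:
\begin{equation}\label{eq:dummy}
\text{each dummy is below all of }\{c_1,c_2\}\cup K\text{ for at least }q+1\text{ voters.}
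\end{equation}
For a member of $D$, take the voters $u,r_1,\ldots,r_q$. For a member of $Z$, take all voters except $u$. For a member of $Z'$, take $v_1,\ldots,v_N,u,r_1$.

Next we show that all but two candidates have large scores.

\begin{lemma}\label{lem:others}
Every candidate other than $c_1$ and $c_2$ has Dodgson score at least $\beta$.
\end{lemma}

\begin{proof}
Candidate $b$ is first for $q$ voters and last for the other $q$. It therefore ties all other candidates, of whom there are more than $\beta$. By~\eqref{eq:dummy}, each dummy is beaten by all $\beta$ members of $K$. In both cases Observation~\ref{obs:basic}(a) gives the bound.

To beat $b$, a candidate $y\in X\cup K$ must overtake $b$ for one of the voters $u,v_1,\ldots,v_N$. Each of them places at least $\beta$ dummies between $b$ and $y$: the list $Z$ for $u$, the first block of $\gamma_1$ for $v_1$, and the list $D_1$ for $v_h$ with $h\ge2$. Now apply Observation~\ref{obs:basic}(b).
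\end{proof}

The last step uses the absence of $w$, who would let $x_1$ overtake $b$ with one swap. We now determine the two remaining scores up to an additive error below $\alpha$.

\begin{lemma}\label{lem:scores}
For $i\in\{1,2\}$,
\[
\alpha\,\tau(\Sw_i)\le\ds(c_i)<\alpha\,(\tau(\Sw_i)+1)\le\beta .
\]
\end{lemma}

\begin{proof}
The last inequality holds because $\tau(\Sw_i)\le s$. Say that a voter \emph{offers} $x\in X$ to $c_i$ if she prefers $c_i$ to $x$ or places no dummy between them. We count the voters who offer a given element $x_a$ to $c_i$.

The voter of type 2 for $(t,j)$ offers $x_a$ exactly when $j<a$. The voter of type 4 for $(t,j)$ offers it exactly when $j>a$. The voter of type 3 for $t$ offers it exactly when $(t,a)\in I$. Thus each member of $I$ accounts for exactly one offer, and these three types contribute $f$ offers in total. The voters $u,r_1,\ldots,r_{f+s+2}$ offer every element, and the other voters $r_h$ offer none. So far we have $f+1+(f+s+2)=q$ offers. The voter of type 1 offers exactly $X_2$ to $c_1$ and nothing to $c_2$. The voter of type 5 offers exactly $X_1$ to $c_2$ and nothing to $c_1$. Hence
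\begin{equation}\label{eq:offers}
x\text{ is offered to }c_i\text{ by exactly }
\begin{cases}
q\text{ voters}&\text{if }x\in X_i,\\
q+1\text{ voters}&\text{if }x\in X\setminus X_i.
\end{cases}
\end{equation}

For the upper bound, choose $J\subseteq[s]$ of size $\tau(\Sw_i)$ such that the sets $S_t$, $t\in J$, cover $X_i$. In every preference, move $c_i$ upward as far as possible without passing a dummy. For each $t\in J$, in the voter of type 3 for $t$, move it further past the block $\langle\alpha\rangle$ and past $S_t$. By~\eqref{eq:offers}, $c_i$ now beats every member of $X$. It beats $b$ with the votes of $u,r_1,\ldots,r_q$. It is above $c_{3-i}$ for all voters but one, and above $K$ for all voters. It beats every dummy by~\eqref{eq:dummy}. We made $\alpha|J|$ swaps with dummies and at most $k+2$ other swaps per voter. Therefore
\[
\ds(c_i)\le\alpha\,\tau(\Sw_i)+2q(k+2)<\alpha\,(\tau(\Sw_i)+1).
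\]

For the lower bound, consider a shortest sequence of swaps that makes $c_i$ a Condorcet winner. It has fewer than $\beta$ swaps, by what we have just shown. Let $x\in X_i$. At the end, at least $q+1$ voters prefer $c_i$ to $x$. By~\eqref{eq:offers}, one of them did not offer $x$. This voter originally placed $x$ above $c_i$, with a whole block of dummies in between (we regard $Z'$ as a block). By Observation~\ref{obs:basic}(b), no block of size $\beta$ was in between. Hence she is the voter of type 3 for some $t$ with $x\in S_t$, and more than $\alpha$ swaps were made in her preference. The sets $S_t$ obtained in this way cover $X_i$, so there are at least $\tau(\Sw_i)$ such voters.
\end{proof}

We reduce from the following problem. Its completeness is obtained by the technique of Wagner~\cite{Wag87}.

\begin{theorem}[{\cite[Theorem~12]{SV00}}]\label{thm:compare}
Given two graphs $G_1$ and $G_2$, it is $\Theta_2^p$-complete to decide whether the independence number of $G_1$ is at least that of $G_2$.
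\end{theorem}

\begin{theorem}\label{thm:exact}
\textsc{Dodgson Winner} is $\Theta_2^p$-complete for weakly single-crossing profiles on trees with an even number of voters. Hardness holds even for centerless tripod profiles that have a unique Dodgson winner and become single-crossing when one voter is deleted, and even if the tripod and the missing preference are given.
\end{theorem}

\begin{proof}
The problem is in $\Theta_2^p$ for unrestricted profiles~\cite{HHR97}, and the domain is recognizable in polynomial time~\cite{Dey16}.

For hardness, let $G_1,G_2$ be graphs with at least one vertex each. Adding a vertex adjacent to all others does not change the independence number. We may therefore assume that the graphs have the same number of vertices and that each has an edge. The question of Theorem~\ref{thm:compare} then becomes whether $\vc(G_1)\le\vc(G_2)$, where $\vc$ is the vertex cover number. Let $H_1$ consist of two disjoint copies of $G_1$. Let $H_2$ consist of two disjoint copies of $G_2$ and one more disjoint edge.

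We turn each $H_i$ into a sweep system $\Sw_i$. Number the vertices $1,2,\ldots$, represent vertex $a$ by the point $(a,a^2)$, and represent the edge $\{a,a'\}$ by the line $z\mapsto(a+a')z-aa'$. This line passes through the points of $a$ and $a'$, and different edges give different lines. To the point of $a$, assign the lines of the edges incident with $a$. Lemma~\ref{lem:lines} gives $\Sw_i$ with $\tau(\Sw_i)=\vc(H_i)$. Thus
\[
\tau(\Sw_1)=2\,\vc(G_1),\qquad \tau(\Sw_2)=2\,\vc(G_2)+1 .
\]
Rename the elements so that the ground sets are disjoint, and form $\PP(\Sw_1,\Sw_2)$.

If $\vc(G_1)\le\vc(G_2)$, then $\tau(\Sw_1)+1\le\tau(\Sw_2)$, and Lemmas~\ref{lem:others} and~\ref{lem:scores} show that $c_1$ is the unique Dodgson winner. Otherwise $\tau(\Sw_2)+1\le\tau(\Sw_1)$, and $c_2$ is the unique Dodgson winner. Lemma~\ref{lem:tripod} and its proof supply the remaining properties.
\end{proof}

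\begin{corollary}\label{cor:domain}
Consider any domain that is closed under deleting voters and contains every profile that is single-crossing on a tree with three leaves. Unless $\mathsf{P}=\mathsf{NP}$, no polynomial-time algorithm finds a Dodgson winner for every profile in this domain.
\end{corollary}

\begin{proof}
The domain contains all centerless tripod profiles. The hard instances of Theorem~\ref{thm:exact} have a unique winner, so finding a winner decides them. Finally, $\mathsf{NP}\subseteq\Theta_2^p$.
\end{proof}

\section{Hardness of Approximation}

In this section we determine, up to a constant factor, how well the winner can be approximated. Vertex cover can give only a constant gap, so we first simulate arbitrary set cover instances by sweep systems. We replace each set by a column of points in the plane, and we let each of many lines ask for one randomly chosen element. We then use an approximation algorithm to choose between the two halves of a satisfiability instance.

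A \emph{set cover instance} $\II$ is a family of sets $A_1,\ldots,A_p$ with nonempty union $E$. We write $\tau(\II)$ for the least number of them that cover $E$.

\begin{lemma}\label{lem:lift}
Let $\nu\ge2$ be a power of two and let $L=6\nu^3$. Given a set cover instance $\II$ with at most $\nu$ sets and at most $\nu$ elements, we can construct a random sweep system $\Sw$ in time polynomial in $\nu$ such that $\tau(\Sw)\le 2L\,\tau(\II)$ always, and $\tau(\Sw)\ge L\,\tau(\II)/2$ with probability at least $1-2^{-\nu}$.
\end{lemma}

\begin{proof}
Write $\tau=\tau(\II)$. Duplicating an element does not change $\tau$, so we assume that $|E|=\nu$. Let $M=6\nu^2$, so that $L=\nu M$. Let $X$ consist of the $ML$ lines with slope in $[M]$ and intercept in $[L]$, and let $Q=[p]\times[2L]$. For every $\lambda\in X$ and $a\in[p]$, the point $(a,\lambda(a))$ lies in $Q$.

Give each line $\lambda$ an independent, uniformly random label $e(\lambda)\in E$, and put
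\[
S_{(a,y)}=\{\lambda\in X:\ \lambda(a)=y\text{ and }e(\lambda)\in A_a\}.
\]
If the sets $A_a$, $a\in J$, cover $E$, then the sets indexed by $J\times[2L]$ cover $X$. Hence Lemma~\ref{lem:lines} applies and gives a sweep system $\Sw$ with $\tau(\Sw)\le2L\tau$.

For the lower bound, fix $C\subseteq Q$ with $|C|<L\tau/2$. Each point lies on at most $M$ lines of $X$, one for each slope. The number of lines that contain at least $\tau$ points of $C$ is therefore at most $M|C|/\tau<ML/2$. Let $\lambda$ be any other line. There are fewer than $\tau$ indices $a$ with $(a,\lambda(a))\in C$, so the corresponding sets $A_a$ miss some element of $E$. If $e(\lambda)$ is that element, then no set indexed by $C$ contains $\lambda$. The labels are independent, so the sets indexed by $C$ cover $X$ with probability at most
\[
(1-1/\nu)^{ML/2}\le\exp\!\left(-\frac{ML}{2\nu}\right)=\exp(-3\nu L).
\]
There are at most $2^{2\nu L}$ choices of $C$. By the union bound, $\tau(\Sw)<L\tau/2$ has probability at most $2^{2\nu L}\exp(-3\nu L)\le2^{-\nu}$.
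\end{proof}

We use the logarithmic hardness of set cover in its gap form. The parameter $\ell$ below is the length to which the formula is padded.

\begin{theorem}[\cite{RS97,DS14}]\label{thm:setcover}
There are a constant $\delta>0$ and a polynomial-time algorithm with the following property. Given a Boolean formula $\varphi$ and an integer $\ell\ge\max\{|\varphi|,2\}$ in unary, it outputs a set cover instance $\II$ and a positive integer $\kappa$, at most the number of sets of $\II$. If $\varphi$ is satisfiable, then $\tau(\II)\le\kappa$. Otherwise $\tau(\II)\ge\delta\kappa\log\ell$.
\end{theorem}

\begin{theorem}\label{thm:approx}
There is a constant $\varepsilon>0$ such that, unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm solves $(\varepsilon\log m)$-\textsc{Approximate Dodgson Winner} on all centerless tripod profiles with sufficiently many candidates.
\end{theorem}

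\begin{proof}
Let $\ell\ge2$, and let $\varphi_1,\varphi_2$ be formulas of length at most $\ell$. We build a random profile from them. Theorem~\ref{thm:setcover} gives pairs $(\II_1,\kappa_1)$ and $(\II_2,\kappa_2)$. Replace $\II_1$ by $\kappa_2$ disjoint copies of itself and $\II_2$ by $\kappa_1$ disjoint copies of itself, and put $\kappa=\kappa_1\kappa_2$. Now $\tau(\II_i)\le\kappa$ if $\varphi_i$ is satisfiable, and $\tau(\II_i)\ge\delta\kappa\log\ell$ otherwise.

Let $\nu$ be the least power of two that is at least $\ell$ and at least the numbers of sets and of elements in each instance. Apply Lemma~\ref{lem:lift} with this $\nu$ to both instances. This gives sweep systems $\Sw_1,\Sw_2$, whose ground sets we make disjoint. Form $\PP(\Sw_1,\Sw_2)$. All of this takes time polynomial in $\ell$, and the number of candidates satisfies $\ell\le m\le\ell^{B}$ for an absolute constant $B$. Set $\varepsilon=\delta/(6B)$.

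Suppose that $\varphi_i$ is satisfiable and $\varphi_{3-i}$ is not. By Lemmas~\ref{lem:scores} and~\ref{lem:lift},
\[
\ds(c_i)<\alpha(2L\kappa+1)\le3\alpha L\kappa .
\]
With probability at least $1-2^{-\ell}$, the same lemmas give
\[
\ds(c_{3-i})\ge\frac{\alpha L\,\delta\kappa\log\ell}{2}
>\frac{\delta\log\ell}{6}\,\ds(c_i)
\ge(\varepsilon\log m)\,\ds(c_i).
\]
By Lemmas~\ref{lem:others} and~\ref{lem:scores}, every candidate outside $\{c_1,c_2\}$ has a larger score than $c_{3-i}$. In this event $c_i$ is the only valid answer to $(\varepsilon\log m)$-\textsc{Approximate Dodgson Winner}.

Now assume that a polynomial-time algorithm solves this problem on all centerless tripod profiles with $m\ge m_0$. Given a formula $\varphi$, fix $\ell=\max\{|\varphi|,m_0,2\}$ and assign the variables one at a time. In each round, let $\varphi_1$ and $\varphi_2$ result from setting the next variable of the current formula to true and to false. Build the profile above and run the algorithm on it. Continue with $\varphi_1$ if the answer is $c_1$, and with $\varphi_2$ otherwise. After at most $\ell$ rounds, accept if and only if the resulting assignment satisfies $\varphi$.

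An unsatisfiable formula is never accepted. A round can lose satisfiability only if exactly one of $\varphi_1,\varphi_2$ is satisfiable, and it then does so with probability at most $2^{-\ell}$. So a satisfiable formula is accepted with probability at least $1-\ell\,2^{-\ell}\ge1/2$. Hence $\mathsf{NP}=\mathsf{RP}$.
\end{proof}

The bound is tight up to the value of $\varepsilon$. For any profile and candidate $x$, the greedy algorithm of Caragiannis et al.~\cite{CCF12} computes in polynomial time a number between $\ds(x)$ and $O(\log m)\cdot\ds(x)$. A candidate for which this number is smallest solves $O(\log m)$-\textsc{Approximate Dodgson Winner}.

\section{Conclusion and Future Work}

Dodgson winners are easy to compute for single-crossing profiles on trees, but one abstention on a tree with three leaves makes the winner problem $\Theta_2^p$-complete. Unless $\mathsf{NP}=\mathsf{RP}$, it also brings back the logarithmic approximation threshold of unrestricted profiles. The cause is the cost of breaking ties. Kemeny's rule, and the variant of Dodgson's rule in which ties count as victories, remain easy because the majority relation has no cycles.

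Our tripods have a long leg, and it would be interesting to know whether the winner problem is tractable for sub-profiles of stars or of other trees of bounded diameter. Another question is whether Lemma~\ref{lem:lift} can be derandomized, which would give Theorem~\ref{thm:approx} under the assumption $\mathsf{P}\ne\mathsf{NP}$.

\end{document}
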